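# Representative Proxy Voting Beyond the Top Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the proxy voting model of Anshelevich, Fitzsimmons, Vaish, and Xia, proxies are placed so that, wherever a voter is, her favorite candidate is within distance $\theta$ of the favorite of her nearest proxy. We ask for the same guarantee for each of her top $k\ge2$ choices. Let the candidates have diameter $1$, and fix any $\theta\in(0,1)$. On a line, the worst-case number of proxies is $(\frac34+O(\frac1k))\,k^2(\lceil 1/\theta\rceil-1)$. In Euclidean space of fixed dimension $d\ge4$, the top two of $m$ candidates can require $\Omega(m^{2^{d-2}})$ proxies, and $2^{2^{\Omega(m)}}$ proxies if the dimension may grow with $m$. In a plane with a strictly convex norm, a bounded number of proxies can represent the top two of any three candidates if and only if the norm is Euclidean. For voters ranging over the $\ell_p$ plane, with $1<p<\infty$ and $p\neq2$, some three-candidate instances have no finite solution. Our lower bounds beyond the line also hold if we only ask that delegation move the winner of a Condorcet-consistent rule by at most $\theta$.

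## 1 Introduction

A proxy is useful to a voter only if its ballot resembles the one she would have cast. Anshelevich et al. (2021) turned this requirement into a placement problem. Candidates, voters, and proxies are points on a line, and the proxies are chosen before the voters are known. They are *$\theta$-representative* if no voter's top choice moves by more than $\theta$ when she delegates to the nearest proxy.

Anshelevich et al. showed that $\frac32\lceil1/\theta\rceil$ proxies suffice for any number of candidates. They also showed that such proxies keep the winner of a strict-Condorcet rule, with consistent tie-breaking, within $\theta$ of the true winner. They closed by asking about the top $k$ candidates and about more general metric spaces.

We take up these two questions together. One might expect a mild answer. For the top choice, one proxy on each of the $m$ candidates is a perfect solution in every space. There are only $m(m-1)$ possible top-two ballots, so about that many proxies might be expected to handle second choices. The difficulty is that a proxy must also attract the right voters and no others. On a line this has a modest cost. Beyond the line it can take far more proxies than there are complete rankings, and sometimes it cannot be done.

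| Space | Top choice | Top $k$ choices, $k\geq 2$ |
|---|---|---|
| Line | $\le\frac32\lceil1/\theta\rceil$ (Anshelevich et al.) | between $3t\lfloor k^2/4\rfloor$ and $\frac34tk(k+1)$ (Theorem 1) |
| Euclidean $\mathbb R^d$, fixed $d\ge4$ | $\le m$ | $\Omega(m^{2^{d-2}})$ (Theorem 2) |
| Euclidean plane, $m=3$ | $\le3$ | $\le12$ (Theorem 3) |
| Any other strictly convex plane, $m=3$ | $\le3$ | unbounded (Theorem 3) |
| $\ell_p$ plane, $1<p<\infty$, $p\ne2$, $m=3$ | $\le3$ | no finite number (Theorem 4) |

*Table 1: Worst-case number of proxies for any $\theta\in(0,1)$, when voters and proxies may lie anywhere in the space. Here $t=\lceil1/\theta\rceil-1$.*

**Our Contributions.** The results are summarized in Table 1.

- On a line, we determine the worst-case number of proxies for the top $k$ choices up to a factor $1+O(1/k)$, uniformly in $\theta$ (Theorem 1).
- In Euclidean space of dimension at least four, we prove a lower bound for the top two choices that is doubly exponential in the dimension (Theorem 2).
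- Among strictly convex norms on the plane, only the Euclidean ones allow a bounded number of proxies for the top two of three candidates (Theorem 3). For the non-Euclidean $\ell_p$ norms in this class, we give an instance with no finite solution (Theorem 4).
- The lower bounds of Theorems 2–4 also apply to outcome representation under every Condorcet-consistent rule, already with three voters (Proposition 1).

## 2 Related Work

The closest work is that of Anshelevich et al. (2021). Our result on the line uses their greedy partition, their expand-and-merge step, and their observation that a large gap between candidates forces a proxy bisector. We know of no earlier bounds for the top-$k$ version of their problem. Cohensius et al. (2017) study delegation to randomly sampled proxies, and Bielous and Meir (2023) study strategic proxies on a line. Halpern et al. (2026) summarize a known profile by a few rankings, whereas our proxies must serve all profiles at once.

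Geometrically, we need a Voronoi diagram that contains prescribed boundaries. This problem has been studied in the Euclidean plane (Salzberg et al., 1995; Aloupis et al., 2013), where $O(n^{2.5})$ sites suffice for a straight-line graph with $n$ vertices (Bishop, 2016). Thin strips that force points to be copied are familiar from the quadratic lower bound for nonobtuse triangulation (see Bern and Eppstein, 1992).

Theorem 2 iterates this effect using two further known ideas. The first is repeated composition by eliminating variables, from lower bounds for quantifier elimination (Davenport and Heintz, 1988; Brown and Davenport, 2007). The second is that optimal maps for a quadratic cost become triangular when the coordinate scales are widely separated (Carlier et al., 2010).

It is classical that a normed plane whose bisectors are all lines is Euclidean (Day, 1947; see Martini and Swanepoel, 2004). Theorem 3 needs the same conclusion when bisectors are only assumed to have a dense set of straight pieces, and we prove this for strictly convex norms. The last step follows the pattern of the lemma of tangents of Segre (1955).

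## 3 Preliminaries

We work in $\mathbb R^d$ with a *strictly convex* norm, that is, one whose unit sphere contains no line segment. A norm is *Euclidean* if it comes from an inner product. Throughout, $\theta\in(0,1)$. Two points are *$\theta$-close* if their distance is at most $\theta$, and *$\theta$-far* otherwise. The *bisector* of two points is the set of points equidistant from them.

**Candidates.** An instance is a set of $m$ candidates of diameter $1$. A point $v$ ranks them by distance, with ties broken in a fixed way. Its $j$th choice is $\mathrm{top}_j(v)$.

**Proxies.** An *arrangement* is a finite nonempty set of proxies located anywhere in the space. The *cell* of a proxy is the open set of points strictly closer to it than to any other proxy.

**Voters.** A voter may also be anywhere. She is *generic* if she lies in a cell and no two candidates are equidistant from her. Her proxy is then denoted by $\pi(v)$. We only require generic voters to be represented, which strengthens the lower bounds. On a line, upper bounds extend to all voters under the directionally consistent tie-breaking of Anshelevich et al., since a tied voter then acts like a generic voter just to one side of her.

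**Definition 1 ($(\theta,k)$-representative arrangement).** An arrangement is *$(\theta,k)$-representative* if $\mathrm{top}_j(v)$ and $\mathrm{top}_j(\pi(v))$ are $\theta$-close for every generic voter $v$ and every $j\le\min\{k,m\}$.

The case $k=1$ is $\theta$-representation. The condition becomes stronger as $k$ grows.

### Basic Properties and Examples

Suppose that $x\ne y$ and $\|v-x\|\le\|v-y\|$. Then every point $w\neq v$ of the segment $[v,x]$ is strictly closer to $x$ than to $y$. Indeed,
$$\|w-y\|\ge\|v-y\|-\|v-w\|\ge\|v-x\|-\|v-w\|=\|w-x\|,$$
and by strict convexity, equality throughout would force $x=y$. It follows that:

- every point of a bisector is a limit of points on each side of it;
- generic voters are dense;
- a cell contains the segment from any of its points to its proxy.

Beyond the line, our lower bounds use instances of the following kind.

**Definition 2 (Polarized instance, faithful arrangement).** An instance is *polarized* if it has a distinguished candidate $b$ such that, for every other candidate $a$,

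1. $a$ is $\theta$-far from $b$, and
2. some point is equidistant from $a$ and $b$ and strictly farther from all remaining candidates.

An arrangement is *faithful* if any two generic voters with the same proxy agree on whether $b$ is first, second, or lower.

**Lemma 1.** *In a polarized instance, every $(\theta,2)$-representative arrangement is faithful.*

*Proof.* The only candidate $\theta$-close to $b$ is $b$ itself. So for $j=1,2$, we have $\mathrm{top}_j(v)=b$ exactly when $\mathrm{top}_j(\pi(v))=b$. ∎

Anshelevich et al. also study *restricted* positioning, where proxies must sit on candidates. For second choices this fails even on a line.

**Example 1 (Restricted positioning can be infeasible).** Take candidates $0,c,1$ with $\max\{\theta,\frac12\}<c<1$. A voter between $c/2$ and $1/2$ ranks $0$ second. A proxy on a candidate ranks $c$ or $1$ second, and both are $\theta$-far from $0$.

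## 4 Upper and Lower Bounds on a Line

A large gap between candidates forces one proxy bisector when $k=1$. In general it can force $k(k+1)/2$ of them, and most of these can be made to cost $3/2$ proxies each.

**Theorem 1 (Bounds on a line).** *Let $k\ge2$ and $t=\lceil1/\theta\rceil-1$. Every instance on a line has a $(\theta,k)$-representative arrangement with at most $\frac34tk(k+1)$ proxies. Some instance requires at least $3t\lfloor k^2/4\rfloor$ proxies.*

*Proof.* Let the candidates be $c_1<\dots<c_m$. As a voter moves along the line, her ranking changes only at the midpoints $(c_i+c_{i+j})/2$. At such a point, $c_i$ and $c_{i+j}$ exchange positions $j$ and $j+1$.

*Upper bound.* Divide the candidates into blocks from left to right, starting a new block at the first candidate that is $\theta$-far from the start of the current one. There are fewer than $1/\theta$ cuts between blocks, hence at most $t$.

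Mark the midpoint of $c_i$ and $c_{i+j}$ if $j\le k$ and the two lie in different blocks. For each $j$, at most $j$ pairs straddle a given cut, so there are $n\le tk(k+1)/2$ marks. On an interval without marks, the block containing $\mathrm{top}_j(v)$ is constant for every $j\le k$. It therefore suffices to make every mark the bisector of two adjacent proxies.

If $n=1$, use two proxies. Otherwise grow intervals centered at the marks at equal speed, and freeze each one when it touches another. Place proxies at all endpoints. Every interval shares an endpoint with a neighbor, so there are at most $2n-n/2$ proxies.

*Lower bound.* Divide $[0,1]$ into $t$ segments of length $1/t>\theta$. Let $\alpha_1,\alpha_2,\dots$ be the sequence $1,2,5,6,9,10,\dots$. Place candidates at $0$ and $1$. In each segment $[L,R]$, also place candidates at
$$u_r=L+\eta(3k-\alpha_r),\qquad w_s=R-5k\eta(k+1-s)\qquad(1\le r,s\le k),$$
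where $\eta>0$ is so small that $w_1-u_1>\theta$.

Suppose $r+s\le k+1$. At the midpoint of $u_r$ and $w_s$, the choice in position $r+s-1\le k$ changes from $u_r$ to $w_s$. No candidate is $\theta$-close to both. Hence this midpoint must be the bisector of two adjacent proxies.

Within one segment, these midpoints are a translate of the numbers $\frac\eta2(5ks-\alpha_r)$. For each $s$, pair up those with $r=2i-1$ and $r=2i$. This gives $\sum_{s=1}^k\lfloor(k+1-s)/2\rfloor=\lfloor k^2/4\rfloor$ pairs per segment. The two points of a pair are $\eta/2$ apart, and points of different pairs are more than $\eta$ apart.

Consider a pair $x<x'$. The proxy just to the right of $x$ lies in $(x,x')$, so its mirror image in $x$ is a proxy in $(x-\eta/2,x)$. Likewise there is a proxy in $(x',x'+\eta/2)$. Each pair thus accounts for three proxies, and no proxy is counted twice. ∎

## 5 Lower Bound in Euclidean Space

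On a line, the number of proxies does not depend on the number of candidates. In higher dimension it can grow very quickly.

**Theorem 2 (Lower bound in Euclidean space).** *Let $d\ge4$ and let $n\ge2$ be even. There is a polarized instance in Euclidean $\mathbb R^d$ with at most $9nd$ candidates for which every faithful arrangement, and hence every $(\theta,2)$-representative arrangement, has at least*
$$n^{2^{d-2}}\big/\,2^{d-2}$$
*proxies.*

For fixed $d$, this is $\Omega(m^{2^{d-2}})$. For $n=2$ and growing $d$, it is $2^{2^{\Omega(m)}}$, which eventually exceeds the number $m!$ of rankings.

*Proof Sketch.* All candidates other than $b$ form a tight cluster. The voters who rank $b$ second then occupy thin regions, and each must have her proxy in her own region. We shape the regions so that delegation preserves $O(nd)$ chosen linear inequalities.

We also make each coordinate much shorter than the previous one. In the limit, the first $j$ coordinates of a voter determine the first $j$ coordinates of her proxy. As a result, delegation also preserves inequalities obtained by eliminating the last variable. Each elimination squares the number of thresholds that the proxies must respect. The full proof is in Appendix A.

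## 6 Lower Bounds in Normed Planes

Under other norms, three candidates in the plane already cause difficulty.

**Theorem 3 (Characterization of the Euclidean plane).** *Fix a strictly convex norm on $\mathbb R^2$.*

1. *If the norm is Euclidean, every three-candidate instance has an arrangement of at most $12$ proxies in which each generic voter has the same ranking as her proxy.*
2. *Otherwise, for every $M$ there is a polarized three-candidate instance with no faithful arrangement, and hence no $(\theta,2)$-representative arrangement, of at most $M$ proxies.*

*Proof Sketch.* In the Euclidean case, we place two proxies around each of at most six bisector rays. Otherwise, we show that the bisector of some points $a,b$ has an arc with no straight piece. If a third candidate is very close to $a$, the voters who rank $b$ second form a thin band along this arc. The segment from each of them to her proxy must stay in the band, so each proxy serves only a short part of the arc. The full proof is in Appendix B.

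For the $\ell_p$ norms, a single instance defeats all finite arrangements.

**Theorem 4 (Impossibility in $\ell_p$ planes).** *Let $1<p<\infty$ and $p\ne2$. The $\ell_p$ plane has a polarized three-candidate instance with no faithful arrangement, and hence no $(\theta,2)$-representative arrangement, of any finite size.*

*Proof Sketch.* For suitable pairs of points, a distant arc of the bisector determines the pair. So the only proxies that can reproduce a candidate bisector there are the two candidates themselves. This is impossible on a part of the bisector where the third candidate is closer. The full proof, which uses voters far from the candidates, is in Appendix C.

## 7 Representative Election Outcomes

One could give up on individual ballots and ask only that the winner be preserved. A voting rule is *Condorcet-consistent* if it elects a candidate who beats every other by a strict majority whenever there is one. Following Anshelevich et al., an arrangement is *$\theta$-representative under a rule* if, for every profile of generic voters, replacing each voter by her proxy moves the winner by at most $\theta$.

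**Proposition 1.** *In a polarized instance, an arrangement that is $\theta$-representative under a Condorcet-consistent rule, even just for three-voter profiles, is faithful. Hence the lower bounds of Theorems 2, 3, and 4 apply to such arrangements.*

*Proof.* If the arrangement is not faithful, there are generic voters $v,v'$ with the same proxy and a candidate $a$ such that $v$ prefers $a$ to $b$ and $v'$ prefers $b$ to $a$. Near the point given by Definition 2, choose generic voters $w,w'$ who rank $a$ and $b$ above all others, in opposite orders.

The profile $(v,w,w')$ has Condorcet winner $a$, and $(v',w,w')$ has Condorcet winner $b$. Both give the same profile of proxies. Its winner would have to be $\theta$-close to both $a$ and $b$, and no candidate is. ∎

## 8 Concluding Remarks

The guarantee of Anshelevich et al. extends to the top $k$ choices on a line at a quadratic cost in $k$. In the other spaces studied here, even a tolerance close to the diameter of the instance does not make second choices or Condorcet winners cheap to represent.

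We have not determined the exact constant on the line for small $k$, or given an upper bound to accompany Theorem 2. Theorem 3 does not cover higher dimensions, or norms such as $\ell_1$ for which ties can fill open sets. Finally, our lower bounds rely on voters who are almost indifferent between two distant candidates. It would be useful to know how many proxies are needed when such voters are exempt.

# Appendix

## A Proof of Theorem 2

Let $D=d-2$ and $\Omega=(-1,2)^D$. For integers $q\ge2$ and $0\le i<q$, define $g_{q,i}(s)=(s+i)/q$. These maps send $(-1,2)$ into $(-\frac12,\frac32)$ and satisfy
$$g_{q,i}\circ g_{q,i'}=g_{q^2,\,qi+i'}.\tag{1}$$
Let $h_1,\dots,h_r$ be the $r=4n(D-1)$ affine functions on $\mathbb R^D$ of the form
$$\pm\big(x_\alpha-g_{n,i}(x_\beta)\big),\qquad \alpha\ne\beta,\quad D\in\{\alpha,\beta\},\quad 0\le i<n.$$
Each has absolute value at most $5/2$ on $\Omega$.

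**Encoding the inequalities.** Write points of $\mathbb R^d$ as $\xi=(x,y,z)$ with $x\in\mathbb R^D$. Let $\mathcal F$ consist of the following affine functions of $(x,y)$, where $L>1$ is fixed below:
$$\begin{aligned}
P_i&=2iy-i^2=y^2-(y-i)^2 &&(0\le i\le r),\\
Q_i&=\tfrac12(P_{i-1}+P_i)+\tfrac16h_i(x)=y^2-(y-i+\tfrac12)^2-\tfrac14+\tfrac16h_i(x)&&(1\le i\le r),\\
F_j^\pm&=L(\pm x_j-3)&&(1\le j\le D).
\end{aligned}$$
Each member of $\mathcal F$ is the unique largest one somewhere:

- $P_i$ when $x\in\Omega$ and $y=i$;
- $Q_i$ when $x\in\Omega$, $h_i(x)>0$, and $y=i-\frac12$;
- $F_j^\pm$ when $y=0$ and $x=\pm Re_j$ with $R$ large.

For $1\le i\le r$, define the open convex set
$$U_i=\{(x,y,z): f(x,y)<z<Q_i(x,y)\text{ for all }f\in\mathcal F\setminus\{Q_i\}\}.$$
These sets are disjoint. By the second item above, $U_i$ contains a point $(x,y,z)$ for every $x\in\Omega$ with $h_i(x)>0$.

Conversely, on $U_i$ the inequality $Q_i>\max\{P_{i-1},P_i\}$ gives $h_i(x)>6|y-i+\frac12|$. So $h_i(x)>0$ on $U_i$. The same inequality gives $Q_i\le A(1+\|x\|_\infty)$ on $U_i$, for a constant $A$ independent of $i$ and $L$. Fix $L>\max\{A,1\}$. Then $L(\|x\|_\infty-3)<Q_i$ bounds $x$, and hence $y$. Since $0=P_0<z<Q_i$, the set $U_i$ is bounded.

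**The instance.** For small $\varepsilon>0$, let the point with coordinates $\xi$ have the actual location
$$T\xi=(\varepsilon\xi_1,\varepsilon^2\xi_2,\dots,\varepsilon^d\xi_d).$$
Put $b$ at the actual location $e_d/2$. For $f\in\mathcal F$, let $a_f$ be the mirror image of $b$ in the hyperplane $T\{z=f(x,y)\}$.

As $\varepsilon\to0$, these hyperplanes tend to $e_d^\perp$, so every $a_f$ tends to $-e_d/2$. For small $\varepsilon$, a voter therefore prefers $a_f$ to $b$ exactly when her coordinates satisfy $z<f(x,y)$. A uniform rescaling makes the diameter $1$ without affecting any comparison of distances.

For small $\varepsilon$ the instance is polarized. Every $a_f$ is $\theta$-far from $b$, and the second condition holds at a point with $z=f(x,y)$ where $f$ is uniquely largest. The number of candidates is $2r+2D+2\le9nd$.

**Lemma 2.** *In a faithful arrangement, every point of $U_i$ has a nearest proxy that lies in $U_i$.*

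*Proof.* Suppose a cell $W$ meets $U_i$. Generic voters in $U_i$ rank $b$ second, so all generic voters in $W$ do. Since the norm is Euclidean, $W$ is convex.

Suppose $W$ is not contained in the closure of $U_i$. Then we can join a generic point of $W\cap U_i$ to a point of $W$ outside that closure by a segment that meets the hyperplanes $z=f(x,y)$ one at a time. Just after this segment leaves $U_i$, either zero or two candidates are preferred to $b$. This is a contradiction.

As $W$ is open and $U_i$ is open and convex, we get $W\subseteq U_i$. In particular, the proxy of $W$ lies in $U_i$. This proves the claim for generic points, and the others follow by taking limits. ∎

**Passing to a limit.** Suppose that faithful arrangements with at most $M$ proxies exist for a sequence $\varepsilon\to0$. It suffices to prove that $M\ge n^{2^D}/2^D$.

Consider only the proxies in $\bigcup_iU_i$, written in the coordinates $\xi$. Pass to a subsequence along which their number is constant, each stays in a fixed $U_i$, and each proxy $\pi$ converges to a limit $\bar\pi$.

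Take two of them whose limits first differ in a coordinate $j\le D$. The function
$$\|T(\xi-\pi)\|^2-\|T(\xi-\pi')\|^2$$
is affine in $\xi$, and the coefficient of $\xi_l$ is $2\varepsilon^{2l}(\pi'_l-\pi_l)$. Divide it by the largest absolute value of its coefficients, including the constant term. Along a further subsequence it converges to a nonzero affine function $\Delta_{\pi,\pi'}$. The coefficients with $l>j$ are negligible compared with the $j$th, so $\Delta_{\pi,\pi'}$ depends only on $x_1,\dots,x_j$.

Do this for all such pairs. Call $x\in\Omega$ *regular* if none of the functions $\Delta_{\pi,\pi'}$ and $h_i$ vanishes at $x$. Say that one of our proxies *serves* $x$ if, for some fixed $y,z$, it is a nearest proxy to $(x,y,z)$ for infinitely many $\varepsilon$ in the subsequence.

Suppose that $\pi$ serves $x$ and $\pi'$ serves $x'$, where $x,x'$ are regular and agree in their first $j$ coordinates. Then $\bar\pi$ and $\bar\pi'$ also agree in their first $j$ coordinates. Otherwise we would have $\Delta_{\pi,\pi'}(x)\le0\le\Delta_{\pi,\pi'}(x')$, although these two values are equal and nonzero.

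If $x$ is regular, exactly $r/2$ of the values $h_i(x)$ are positive. For each such $i$, Lemma 2 shows that some proxy in $U_i$ serves $x$. By the preceding paragraph, the limits of all proxies serving $x$ have the same first $D$ coordinates. Denote these by $\varphi(x)$. We have proved the following for regular points.

- **(a)** The first $j$ coordinates of $x$ determine the first $j$ coordinates of $\varphi(x)$.
- **(b)** If $h_i(x)>0$, then $h_i(\varphi(x))\ge0$.
- **(c)** $M$ is at least $r/2$ times the number of values of $\varphi$.

**Eliminating variables.** Call an affine function $h$ *preserved* if $h(x)>0$ implies $h(\varphi(x))\ge0$ for all regular $x$. Let $q_j=n^{2^{D-j}}$, so that $q_D=n$ and $q_{j}=q_{j+1}^2$.

**Lemma 3.** *For $1\le j<D$, all functions $\pm(x_\alpha-g_{q_j,i}(x_\beta))$ with $\alpha,\beta\le j$ and $0\le i<q_j$ are preserved. Here $\alpha=\beta$ is allowed.*

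*Proof.* We use downward induction on $j$. Let $h$ be such a function, with sign $\sigma$, and put $q=q_{j+1}$. By (1), $g_{q_j,i}=g\circ g'$ for two maps $g,g'$ with denominator $q$. Then $h=h'+h''/q$, where
$$h'=\sigma\big(x_\alpha-g(x_{j+1})\big),\qquad h''=\sigma\big(x_{j+1}-g'(x_\beta)\big).$$
Both $h'$ and $h''$ are preserved, by (b) if $j+1=D$ and by induction otherwise.

Let $x$ be regular with $h(x)>0$. Among the points of $\Omega$ that agree with $x$ in the first $j$ coordinates, regular points are dense, because none of the excluded affine functions vanishes at $x$. Since $g'(x_\beta)\in(-\frac12,\frac32)$, one of these regular points $x'$ satisfies $0<h''(x')<q\,h(x)$.

As $h(x')=h(x)$, we also have $h'(x')>0$. Thus $h'$ and $h''$ are nonnegative at $\varphi(x')$, and so is $h$. By (a), $h(\varphi(x))=h(\varphi(x'))\ge0$. ∎

**Counting.** For $1\le j\le D$, put $u_j(x)=q_jx_j-x_1$. The functions $\pm(u_j-i)$ are preserved for $0\le i<q_j$, by Lemma 3 if $j<D$ and by (b) if $j=D$.

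Choose an even integer $i_j\in[0,q_j-2]$ for each $j$. The conditions $i_j<u_j(x)<i_j+1$ define a nonempty open subset of $(0,1)^D$, since $x_1=u_1/(q_1-1)$ and $x_j=(u_j+x_1)/q_j$. A regular point $x$ of this set satisfies $u_j(\varphi(x))\in[i_j,i_j+1]$ for all $j$. Different choices therefore give different values of $\varphi$. By (c),
$$M\ge\frac r2\prod_{j=1}^D\frac{q_j}2\ge n\cdot\frac{n^{2^D-1}}{2^D}=\frac{n^{2^D}}{2^D}.\qquad∎$$

## B Proof of Theorem 3

**The Euclidean case.** If the candidates are not collinear, their bisectors form six rays from the circumcenter. On a circle around that point, place two proxies close to each ray and symmetric about it. Each ray is then a boundary between cells, so no cell meets a candidate bisector. If the candidates are collinear, the bisectors are three parallel lines. Three close symmetric pairs on the line of the candidates have the same effect.

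**A curved bisector.** Let $S$ be the unit circle of the norm. For $a\in S$, let $B_a=\{v:\|v\|=\|v-a\|\}$.

Every line parallel to $a$ meets $B_a$ exactly once. Indeed, $f(s)=\|v+sa\|$ is convex and tends to infinity in both directions, so $f(s)-f(s-1)$ is nondecreasing and changes sign. Two zeros would make $f$ constant on an interval, contrary to strict convexity. We can thus write the points of $B_a$ as $v(a,t)$, where $t=\det(a,v)$. The sign change is strict, so $v(a,t)$ is continuous in $(a,t)$.

**Lemma 4.** *If the norm is not Euclidean, there are $a\in S$ and a nonempty open interval $J$ such that the arc $v(a,J)$ contains no line segment.*

*Proof.* Suppose that every such arc contains a segment. We show that $S$ is an ellipse.

*Step 1: good pairs.* For an open interval $J$ with rational endpoints, let $E_J$ be the closed set of those $a$ for which $v(a,\cdot)$ is affine on $J$. Consider the open set $G=\bigcup_J\operatorname{int}(E_J)\times J$. By Baire's theorem, the points $a$ that lie on the boundary of no $E_J$ are dense in $S$. For each of them, our assumption gives $(a,t)\in G$ for a dense set of $t$. Hence $G$ is dense in $S\times\mathbb R$.

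Send $(a,t)$ to $(x,y)=(v/\|v\|,(v-a)/\|v\|)$, where $v=v(a,t)$. This is a homeomorphism onto the ordered pairs of distinct points of $S$. Its inverse is given by $a=(x-y)/\|x-y\|$ and $v=x/\|x-y\|$. Call the pairs coming from $G$ *good*. They form an open dense set.

*Step 2: a linear map for each good pair.* For a good pair, $B_a$ is a segment near $v$. Its direction $w$ is not parallel to $a$, and for small $s$,
$$\|v+sw\|=\|v-a+sw\|.\tag{2}$$
If $w$ were parallel to $v$ or to $v-a$, both sides of (2) would be affine in $s$. Strict convexity would then make $w$ parallel to both vectors, and hence to $a$, which is impossible.

So there is an invertible linear map $A_{xy}$ with $A_{xy}x=y$ and $A_{xy}w=w$. By (2) and homogeneity, it preserves the norm on a neighborhood of $x$.

Call $x\in S$ *smooth* if the norm is differentiable there. Write $N_x$ for its derivative, a linear functional with $N_x(x)=1$. By convexity, all but countably many points of $S$ are smooth, and $N_x$ is continuous on the smooth points. Put $\delta(x,y)=1-N_x(y)$, which is positive for $y\in S\setminus\{x\}$.

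If a good pair consists of smooth points, differentiating (2) gives $N_x(w)=N_y(w)$. Apply $N_x-N_y$ to the identity $\det(y,w)\,x-\det(x,w)\,y+\det(x,y)\,w=0$. This yields
$$\det A_{xy}=\frac{\det(y,w)}{\det(x,w)}=-\frac{\delta(x,y)}{\delta(y,x)}.\tag{3}$$

*Step 3: going around a triangle.* Let $x,y,z$ be smooth, with $(x,y)$, $(y,z)$, and $(z,x)$ good. The map $A=A_{zx}A_{yz}A_{xy}$ fixes $x$ and preserves the norm near $x$, so $N_x\circ A=N_x$. A nonzero vector $\tau\in\ker N_x$ therefore satisfies $A\tau=\lambda\tau$, where $\lambda=\det A$. It follows that $\|x+\lambda s\tau\|=\|x+s\tau\|$ for small $s$.

If $|\lambda|\ne1$, iterating this identity towards $s=0$ gives $\|x+s\tau\|=1$ for all small $s$, contrary to strict convexity. Thus $|\lambda|=1$, and (3) gives
$$\delta(x,y)\,\delta(y,z)\,\delta(z,x)=\delta(y,x)\,\delta(z,y)\,\delta(x,z).\tag{4}$$
Such triples are dense in $S^3$. By continuity, (4) holds for all smooth triples.

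*Step 4: the conic.* Fix a smooth point $z$. For smooth $x,y\ne z$, define
$$K(x,y)=\delta(x,y)\,\delta(z,x)/\delta(x,z).$$
Then $K$ is affine in $y$, is symmetric by (4), and satisfies $K(x,x)=0$. Choose three distinct smooth points $o_1,o_2,o_3\ne z$. They are not collinear, so they define barycentric coordinates $\beta_1,\beta_2,\beta_3$. For every smooth $x\neq z$,
$$0=K(x,x)=\sum_i\beta_i(x)K(o_i,x)=\sum_{i,j}\beta_i(x)\beta_j(x)K(o_i,o_j).$$
The right side is a polynomial in $x$ of degree at most two, and it is positive at the centroid of the $o_i$. So $S$ lies in a conic. Being a closed convex curve symmetric about the origin, $S$ is an ellipse centered there. ∎

**The non-Euclidean case.** Take $a$ and $J$ from Lemma 4, put $b=0$, and fix distinct points $v_0,\dots,v_M$ on the arc $v(a,J)$.

For any unit vector $a'\ne a$, strict convexity gives
$$\|a'-a/2\|>\|a/2\|,\qquad\|a-a'/2\|>\|a'/2\|.\tag{5}$$
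Start with such a vector close to $a$, and move it slightly into the unit disc. We obtain points $a'$, arbitrarily close to $a$, that satisfy (5), $\theta<\|a'\|\le1$, and $\|v_i-a'\|\ne\|v_i\|$ for all $i$. The instance $\{b,a,a'\}$ has diameter $1$, and the points $a/2$ and $a'/2$ show that it is polarized.

Suppose that, along a sequence $a'\to a$, these instances have faithful arrangements with at most $M$ proxies. At $v_i$, candidate $b$ is tied with $a$ but not with $a'$. So we can choose generic voters $v_i'\to v_i$ who rank $b$ second. Two of these $M+1$ voters share a proxy. Hence there is a constant $\rho>0$ such that, along a subsequence, some fixed index $i$ satisfies $\|v_i'-\pi(v_i')\|\ge\rho$.

Every generic voter $v$ in the cell of $\pi(v_i')$ ranks $b$ second, so $\|v\|$ lies between $\|v-a\|$ and $\|v-a'\|$. By continuity, the whole cell satisfies
$$\big|\,\|v\|-\|v-a\|\,\big|\le\|a-a'\|.$$
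The cell contains a segment of length $\rho$ starting at $v_i'$. A subsequence of these segments converges to a segment that starts at $v_i$ and lies in $B_a$. Its initial part lies in $v(a,J)$, contradicting Lemma 4. ∎

## C Proof of Theorem 4

Let $b=0$, $a=(\alpha,\beta)$, and $a'=(\beta,\alpha)$, where $\alpha>\beta>0$, $\alpha^p+\beta^p=1$, and $\|a-a'\|\le1$. By (5), this instance is polarized for every $\theta<1$. The function $s\mapsto|s-\alpha|^p-|s-\beta|^p$ is strictly decreasing. Hence every point $(x,y)$ with $x>y$ is strictly closer to $a$ than to $a'$.

**Recovering two points from their bisector.** Consider the bisector of two distinct points $\mu\pm c$ in the quadrant $x>R$, $y<-R$, with $R$ large. If $c_1c_2\le0$, the bisector misses this quadrant. This is because one of the two points is then at least as close in both coordinates, and strictly closer in one.

Otherwise we may assume $c_1,c_2>0$. With $X=x-\mu_1$ and $Y=\mu_2-y$, the bisector has the equation
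$$(X+c_1)^p-(X-c_1)^p=(Y+c_2)^p-(Y-c_2)^p.$$
Both sides are analytic, have positive derivative, and tend to infinity. For large $x$, the bisector in this quadrant is therefore the graph of an analytic function $y(x)$, which we call its *tail*.

Dividing the equation by $2p$ and taking $(p-1)$th roots gives
$$c_1^{\frac1{p-1}}\Big(X+\frac{(p-2)c_1^2}{6X}+O(X^{-3})\Big)=c_2^{\frac1{p-1}}\Big(Y+\frac{(p-2)c_2^2}{6Y}+O(Y^{-3})\Big).$$
Put $\rho=(c_1/c_2)^{1/(p-1)}$ and $\kappa=(p-2)(\rho^2c_1^2-c_2^2)/(6\rho)$. Then $Y=\rho X+\kappa/X+O(X^{-3})$, that is,
$$-y(x)=\rho x-(\rho\mu_1+\mu_2)+\frac\kappa x+\frac{\kappa\mu_1}{x^2}+O(x^{-3}).$$

If $c_1\ne c_2$, then $\kappa\ne0$ because $p\ne2$. In that case $\rho$ determines the ratio $c_1/c_2$, and $\kappa$ then determines $c$. The other two coefficients determine $\mu$. So no other pair of points has the same tail. This applies to both $\{b,a\}$ and $\{b,a'\}$.

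**The contradiction.** Suppose a finite faithful arrangement exists. Choose $R$, and then $x_0$, so that the description above holds for $x>x_0$ for every pair of points among the proxies and candidates.

At a point on the tail of $\{b,a\}$, candidate $b$ is tied with $a$ but not with $a'$. Every neighborhood of this point contains generic voters who put $b$ in different positions. By faithfulness the point lies in no cell, so it has at least two nearest proxies.

For each pair of proxies, consider the set of $x>x_0$ such that both are nearest to the corresponding point of this tail. These finitely many relatively closed sets cover $(x_0,\infty)$, so one of them contains an interval. By analyticity, that pair of proxies has the same tail as $\{b,a\}$. It therefore equals $\{b,a\}$. In particular, $a$ is a proxy.

The same argument for $\{b,a'\}$ gives a point on its tail at which $a'$ is a nearest proxy. This point has $x>y$, so the proxy $a$ is strictly closer, a contradiction. ∎
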